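# Multi-Armed Bandit with Budget Constraint and Second-Price Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Qin, Zhang, and Liu (2013) introduced bandits with a budget $B$ and variable costs to model real-time bidding, treating the bids as unrelated arms. We ask how many arms an auction effectively has. We consider second-price auctions in which the reward of an impression depends on its price in an unknown way, and both are seen only after a win. The answer is $\Lambda$, the expected number of record lows of the spend-weighted price distribution. It is at most $1+\ln(1/\lambda)$ when all expected costs are at least $\lambda$, however many bids there are. Our algorithm knows nothing about the distributions and has regret $O(\sqrt{\Lambda R^*})$ plus a term independent of $B$, where $R^*$ is the optimal reward. A matching lower bound holds for every price distribution with $\Lambda\ge3$. We also determine the value of knowing the expected cost $\lambda^*$ of the best bid. With this knowledge, and reward-to-cost ratios at most one, the regret is $O(\sqrt{B\ln(e/\lambda^*)})$. Without it, the rate $\sqrt B\,f(\ln(e/\lambda^*))$ is attainable if and only if $\int^\infty dx/f(x)<\infty$.

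## Introduction

In a multi-armed bandit with budget constraint and variable costs (MAB-BV), each pull gives a random reward and a random cost, and play continues until the money runs out (Ding et al. 2013). Later work sharpened the algorithms and widened the class of distributions (Xia et al. 2015; Cayci, Eryilmaz, and Srikant 2020; Heyden et al. 2024). For $K$ unrelated arms, the worst-case regret is $\sqrt{KR^*}+R^*\sqrt{K/B}$ up to logarithmic factors (Badanidiyuru, Kleinberg, and Slivkins 2018).

The main application of Ding et al. is an advertiser whose arms are bids, and bids are far from unrelated. In a second-price auction the winner sees the price, so a high bid reveals the outcome of every lower bid. This suggests that the number of bids should hardly matter. However, the model counts money and not rounds. A high bid spends almost all its money on impressions that a much lower bid would lose, so it is an expensive way to learn about that bid. We ask how many arms remain once both effects are taken into account.

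Two lines of work come closest. The first studies learning to bid with unknown values over $T$ rounds, without a budget (Weed, Perchet, and Rigollet 2016; Feng, Podimata, and Syrgkanis 2018; Achddou, Cappé, and Garivier 2021) or with a budget proportional to $T$ (Flajolet and Jaillet 2017; Vijayan et al. 2025). These papers avoid polynomial dependence on $K$, but their worst-case bounds grow as $\sqrt T$. A campaign that spends $\lambda$ per round lasts about $B/\lambda$ rounds, so a bound of this form is polynomial in $1/\lambda$.

The second line studies arms that are known distributions over a common set of outcomes. McMahan and Streeter (2009) obtain regret $O(\sqrt{\mathcal S T\ln K})$, where $\mathcal S$ is the total mass of the pointwise maximum of the distributions. Eldowa et al. (2024) refine $\mathcal S$ and keep the factor $\ln K$. Our $\Lambda$ equals $\mathcal S$ for the spending distributions of the bids. Here, however, those distributions are unknown and the costs are random.

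In this paper, we design three upper confidence bound (UCB) algorithms and prove matching lower bounds. In the standard worst-case rate, $K$ is replaced by $\Lambda\le\min\{K,1+\ln(1/\lambda)\}$, with no additional logarithmic factor. The dependence on $1/\lambda$ is thus $\sqrt{\ln(1/\lambda)}$, and it cannot be removed.

Ding et al. also observed a trade-off between regret and prior knowledge of $\lambda$, by comparing two upper bounds. We settle this trade-off for the worst-case regret in auctions. A known lower bound on the costs of all bids is worth at most a constant factor. Knowing the cost of the best bid is worth more: without it, the factor $\sqrt{\ln(1/\lambda^*)}$ must be more than squared.

## Problem Setup

There are $K$ bids $0<b_1<\dots<b_K\le1$, for example the currency grid $\{k/m\}$ from the reserve price upward. In round $t$, an impression arrives with price $p_t\in\{b_1,\dots,b_K,\infty\}$ and reward $v_t\in[0,1]$. The pairs $(p_t,v_t)$ are i.i.d. with an arbitrary unknown joint law. Pulling arm $i$ returns
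$$(r_{i,t},c_{i,t})=\begin{cases}(v_t,p_t)&\text{if }p_t\le b_i,\\ (0,0)&\text{otherwise,}\end{cases}$$
and nothing else is observed. The means are $\mu_i^r$ and $\mu_i^c$, and we set $\mu_0^r=\mu_0^c=0$. As in MAB-BV, expected costs are positive, so $0<\mu_1^c\le\dots\le\mu_K^c\le 1$.

An algorithm $a$ knows the bids and the budget $B\ge1$, and pulls arm $a_t$ in round $t$. Play ends at the first pull whose cost exceeds the remaining budget. That pull is neither paid nor rewarded. Let $R_a$ be the total reward, and let $R^*$ be the supremum of $E[R_a]$ over policies that know the joint law. The regret is $\mathrm{Reg}=R^*-E[R_a]$.

Put $\rho=\max_i\mu_i^r/\mu_i^c$. Let $i^*$ be the largest maximizer with $P(p_t=b_{i^*})>0$, and put $\lambda^*=\mu_{i^*}^c$. If $v_t$ is independent of $p_t$, the lowest bid has the best ratio. There is something to learn only because prices carry information about rewards.

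Our measure of complexity is
$$\Lambda=\sum_{i=1}^K\Big(1-\frac{\mu_{i-1}^c}{\mu_i^c}\Big)\le\min\Big\{K,\ 1+\ln\frac1{\mu_1^c}\Big\}.\tag{1}$$
To interpret it, draw an infinite i.i.d. sequence of prices, giving $b_i$ probability proportional to $b_iP(p_t=b_i)$. The $i$-th term of (1) is the probability that $b_i$ occurs as a strict record low. For uniform prices on $\{1/m,\dots,1\}$, there are $m$ bids but $\Lambda\le2\ln(m+1)$.

Throughout, $I(\cdot)$ is the indicator function, $\|\cdot\|_q$ is the $L^q$ norm, and $C$ is an absolute constant that may change from line to line.

## Algorithms

The algorithms first descend through the bids and cut them into blocks of comparable expected cost. They then run an index rule across blocks, while lowering the bid within each block.

---

**Algorithm 1** UCB-SP1 / UCB-SP2 / UCB-SP3

**Parameters:** $\lambda\in[0,1]$ and tolerances $\delta_g>0$.

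**Descent.** Start with $u=K$. For $g=1,2,\dots$, while $u\ge1$:

1. Pull arm $u$ until 15 *marks* are collected. A round with cost $c$ produces a mark labelled by the index of the price paid with probability $c/2$, a mark labelled 1 with probability $\lambda/2$, and no mark otherwise.
2. Let $u_g=u$, let $l_g$ be the largest label, and let $M_g$ be the number of rounds used. Block $g$ is $\{l_g,\dots,u_g\}$. Set $u=l_g-1$.

**Play.** For every block, set $h_g=u_g$, $n_g=1$ and $D_g=\infty$. Repeat the following *phase*:

1. Choose a block $g$ with the largest $D_g$. Pull arm $h_g$ for $N=n_gM_g$ rounds.
2. From these rounds alone, compute for $l_g\le i\le h_g$
$$Y_i=\sum_t r_{i,t},\qquad X_i=\max\Big\{\lambda N,\sum_t c_{i,t}\Big\},\qquad \hat s_i=\sqrt{\min\Big\{\frac1{b_i},\frac{Y_i}{X_i}\Big\}},$$
where $Y_i/X_i=\infty$ if $X_i=0$.
3. Let $\hat s=\max_i\hat s_i$ and $\epsilon=\delta_g^{-1/2}n_g^{-3/4}$. Update
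$$D_g\leftarrow\hat s+\epsilon-\delta_g,\qquad h_g\leftarrow\max\{i\in[l_g,h_g]:\hat s_i\ge\hat s-\epsilon\},\qquad n_g\leftarrow2n_g.$$

---

The estimates are computable because the feedback of an arm determines that of every lower arm. Let $G$ be the number of blocks in a complete descent. The three versions differ as follows.

- **UCB-SP1** is given a number $0<\lambda\le\lambda^*$ and uses $\delta_g=\sqrt{G/B}$.
- **UCB-SP2** has no prior knowledge. It uses $\lambda=0$ and $\delta_g=\sqrt{G/B}$.
- **UCB-SP3** has no prior knowledge and aims at a rate described by a nondecreasing $f:[1,\infty)\to[1,\infty)$. It uses $\lambda=0$ and $\delta_g=\varphi_g/\sqrt B$, where $\varphi_g=\min\{g^2,f(\max\{1,g/60\})\}$. It ends the descent before the first block with $\delta_g>1$.

Several ingredients are borrowed. Removing logarithms through a bonus tuned to the budget is the idea of MOSS (Audibert and Bubeck 2009). The shift by $-\delta_g$ comes from its unbalanced version (Lattimore 2015). Playing the most informative surviving action follows Cesa-Bianchi, Gentile, and Mansour (2015).

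## Regret Analysis

There are two main difficulties. First, a union bound over bids or blocks would spoil the rate, so we cannot require all blocks to be well formed. We instead bound the moments of their distortion (Lemma 2). Second, the scale $\rho$ is unknown, and empirical ratios can have tiny denominators. The square root and the cap $1/b_i$ in $\hat s_i$ handle this (Lemma 3).

Assume $0\le\lambda\le\lambda^*$, and define
$$w_i=\max\{\mu_i^c,\lambda\},\qquad q_i=\frac{\mu_i^c+\lambda}2,\qquad s_i=\sqrt{\min\Big\{\frac1{b_i},\frac{\mu_i^r}{w_i}\Big\}}\qquad(1\le i\le K).$$
Then $q_i\le w_i\le2q_i$. With $q_0=0$, put $\Lambda_\lambda=\sum_i(1-q_{i-1}/q_i)$. Termwise comparison and $1-x\le\ln(1/x)$ give
$$\Lambda_0=\Lambda,\qquad\Lambda_\lambda\le\min\{\Lambda,\ 1+\ln(2/\lambda)\}.\tag{2}$$

### Reward of the Optimal Policy

**Lemma 1.** *We have $\rho b_{i^*}\le1$ and $\rho B-1\le R^*\le\rho B$. Moreover, $\max_is_i=s_{i^*}=\sqrt\rho$.*

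*Proof.* By optimality of $i^*$,
$$P(p_t=b_{i^*})\ge\mu_{i^*}^r-\mu_{i^*-1}^r\ge\rho(\mu_{i^*}^c-\mu_{i^*-1}^c)=\rho b_{i^*}P(p_t=b_{i^*}).$$
This proves the first claim. The last claim follows because $w_{i^*}=\mu^c_{i^*}$.

When the remaining budget is $x$, a pull of arm $i$ is paid and rewarded exactly when $p_t\le\min\{b_i,x\}$. This event is empty or is the winning event of some arm. The conditional expected reward is therefore at most $\rho$ times the conditional expected payment. Summing over rounds gives $R^*\le\rho B$.

Conversely, pull $i^*$ while at least $b_{i^*}$ remains. This spends more than $B-b_{i^*}$, and so earns at least $\rho B-1$ in expectation. □

### Blocks Produced by the Descent

Run the descent to completion, ignoring the budget. Let $g^*$ be the block containing $i^*$. Define the distortion of block $g$ as
$$\kappa_g=\max\{1,\ M_gw_{u_g},\ 1/(M_gw_{l_g})\}.$$

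**Lemma 2.** *We have*
$$E[G]\le15\Lambda_\lambda,\qquad E[\kappa_g^{14}I(g\le G)]\le C\,P(g\le G),\qquad E[\kappa_{g^*}^{14}]\le C.$$
*If $\lambda=0$, then also $E[2^{g^*}]\le2(\lambda^*)^{-15}$.*

*Proof.* A pull of arm $u$ produces a mark with label at most $j\le u$ with probability $q_j$. The largest of 15 labels therefore satisfies $P(l\le j)=(q_j/q_u)^{15}$, and it is independent of the waiting time.

The same law arises by scanning downward from $u$ and stopping at each $j$ independently with probability
$$\beta_j=1-(q_{j-1}/q_j)^{15}\le15(1-q_{j-1}/q_j).$$
Hence the events "$j$ is the bottom of a block" are independent, with probabilities $\beta_j$. This is the classical independence of record values (Shorrock 1972). The bound on $E[G]$ follows. Since $g^*-1$ counts the bottoms above $i^*$,
$$E[2^{g^*}]=2\prod_{j>i^*}(1+\beta_j)\le2(q_K/q_{i^*})^{15},$$
which proves the last claim.

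For the moments of $\kappa_g$, we use the following fact about a nonnegative variable $X$:
$$P(X\ge x)\le x^{-15}\text{ for all }x\ge1\quad\Longrightarrow\quad E[X^{14}]\le15.\tag{3}$$

Given the partition, $M_g$ is the waiting time for 15 successes of probability $q=q_{u_g}$. It is a sum of 15 geometric variables, so $E[(M_gq)^{14}]\le C$. Also
$$P(M_gq\le y)\le\binom{\lfloor y/q\rfloor}{15}q^{15}\le y^{15},$$
so (3) applies to $1/(M_gq)$. Consequently,
$$E[\kappa_g^{14}\mid\text{partition}]\le C(q_{u_g}/q_{l_g})^{14}.$$

Given the earlier blocks, (3) applies to $q_{u_g}/q_{l_g}$ on $\{g\le G\}$. This proves the second claim. For $g^*$, the ratio is the product of $q_{u_{g^*}}/q_{i^*}$ and $q_{i^*}/q_{l_{g^*}}$, which are independent. Both satisfy (3), since
$$P(u_{g^*}\ge j)=(q_{i^*}/q_j)^{15}\ \ (j\ge i^*),\qquad P(l_{g^*}\le j)=(q_j/q_{i^*})^{15}\ \ (j\le i^*).\qquad\square$$

### Estimation Error in One Phase

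**Lemma 3.** *Fix $l\le u$ and $n,\kappa\ge1$. Pull arm $u$ for $N$ rounds, where $n/\kappa\le Nw_l\le Nw_u\le n\kappa$. Let $\sigma=\max_{l\le i\le u}s_i$ be attained at $i^\circ$, and put*
$$Z=\max\Big\{0,\ \sigma-\hat s_{i^\circ},\ \max_{l\le i\le u}\Big(\hat s_i-\frac{\sigma+s_i}2\Big)\Big\}.$$
*Then $E[Z^4]\le C\kappa^6/n^2$.*

*Proof.* We start with a standard maximal inequality. Let $z_t=z(p_t,v_t)\in[0,1]$ and $V\ge NE[z_t^2I(p_t\le b_j)]$. Then
$$\Big\|\max_{i\le j}\Big|\sum_{t=1}^N\big(z_tI(p_t\le b_i)-E[z_tI(p_t\le b_i)]\big)\Big|\Big\|_4\le C\sqrt{\max\{V,1\}}.\tag{4}$$
To see this, symmetrize with independent random signs, condition on the sample, and sort it by price. The sums become partial sums of independent symmetric variables. By Doob's and Khintchine's inequalities, the fourth moment is at most $CE[(\sum_tz_t^2I(p_t\le b_j))^2]\le C(V^2+V)$.

Write $x_i=Nw_i$ and $y_i=N\mu_i^r$.

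*Costs.* Let $Q_i$ be the centered sum in (4) for $z_t=\sqrt{\min\{p_t,1\}}$. Summation by parts gives
$$\sum_tc_{i,t}-N\mu_i^c=\sqrt{b_i}\,Q_i-\sum_{k<i}(\sqrt{b_{k+1}}-\sqrt{b_k})Q_k.$$
Taking a maximum with $\lambda N$ is 1-Lipschitz, so $|X_i-x_i|\le2\sqrt{b_i}\max_{k\le u}|Q_k|$. Since $\hat s_i\le b_i^{-1/2}$, every $i\in[l,u]$ satisfies
$$\frac{\hat s_i|\sqrt{X_i}-\sqrt{x_i}|}{\sqrt{x_i}}\le\frac{|X_i-x_i|}{\sqrt{b_i}\,x_i}\le U:=\frac{2\kappa}n\max_{k\le u}|Q_k|.\tag{5}$$
By (4) with $V=n\kappa$, we have $\|U\|_4\le C\kappa^{3/2}/\sqrt n$.

*Underestimation.* Let $i=i^\circ$ and suppose $\hat s_i<s_i$. Then $\hat s_i\sqrt{X_i}=\sqrt{Y_i}$, while $s_i\sqrt{x_i}\le\sqrt{y_i}$. By (5),
$$s_i-\hat s_i\le U+(\sqrt{y_i}-\sqrt{Y_i})^+/\sqrt{x_i}.$$
If $y_i\le1$, the last numerator is at most 1. Otherwise it is at most $|Y_i-y_i|/\sqrt{y_i}$, whose $L^4$ norm is at most $C$ by (4). The last term therefore has norm at most $C\sqrt{\kappa/n}$.

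*Overestimation.* Put $\bar s_i=(\sigma+s_i)/2$ and suppose $\hat s_i>\bar s_i$. Then $s_i<b_i^{-1/2}$, so $y_i=s_i^2x_i\le\bar s_i^2x_i\le\sigma^2x_i$.

Let $j$ be the largest index in $[l,u]$ with $y_j\le\sigma^2x_j$. This index is deterministic, and if it does not exist then overestimation is impossible. Put $W=\max_{k\le j}|Y_k-y_k|$. By (4),
$$\|W\|_4\le C\sqrt{\max\{\sigma^2n\kappa,1\}}.$$
We have $\hat s_i\sqrt{X_i}\le\sqrt{Y_i}\le\sqrt{\bar s_i^2x_i+W}$ and $\bar s_i\ge\sigma/2$. By (5),
$$\hat s_i-\bar s_i\le U+\sqrt{\bar s_i^2+W/x_i}-\bar s_i\le U+\min\Big\{\sqrt{\frac{\kappa W}n},\ \frac{\kappa W}{\sigma n}\Big\}.$$
Use the first entry of the minimum if $\sigma^2n\kappa\le1$, and the second otherwise. In both cases its $L^4$ norm is at most $C\kappa^{3/2}/\sqrt n$. □

### Regret Bounds for UCB-SP Algorithms

Let $G'$ be the number of blocks that the algorithm creates when the budget is ignored. Thus $G'=G$ for UCB-SP1 and UCB-SP2, and $1\le G'\le G$ for UCB-SP3.

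**Lemma 4.** *All three algorithms satisfy*
$$\mathrm{Reg}\le C\sqrt\rho\;E\Big[B\kappa_{g^*}^6\delta_{g^*}+\sum_{g\le G'}\frac{\kappa_g^7}{\delta_g}\Big]+C\rho E[G']+6\rho B\,P(g^*>G').$$
*For UCB-SP1, this holds even if only the rewards of the first $\lceil4B/\lambda\rceil$ rounds are counted.*

*Proof.* **Step 1: reduction to gaps.** Let $T=\lceil4B/\lambda\rceil$, with $T=\infty$ if $\lambda=0$. Let $\tau$ be the number of rounds $t\le T$ that begin with at least one unit of budget. It is almost surely finite, and none of these rounds exceeds the budget.

Define the padded cost
$$\tilde c_t=c_{a_t,t}+w_{a_t}-\mu_{a_t}^c\in[0,2],$$
whose conditional mean is $w_{a_t}$. Put $H=\sum_{t\le\tau}\tilde c_t$. The padding is at most $\lambda$ per round, so $H\le6B$.

If $\tau<T$, then $H>B-1$. If $\lambda>0$, the inequality $e^{-x/2}\le1-0.3x$ on $[0,2]$ gives $E[e^{-\tilde c_t/2}\mid\text{past}]\le e^{-0.3\lambda}$. Running the algorithm for $T$ rounds regardless of the budget, we get $P(\sum_{t\le T}\tilde c_t\le B)\le e^{-0.7B}$. In all cases,
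$$E[H]\ge(B-1)(1-e^{-0.7B})\ge B-2.\tag{6}$$

The event $\{t\le\tau\}$ is determined before round $t$, and $\mu_i^r\ge s_i^2w_i$. Hence $E[R_a]\ge E\sum_{t\le\tau}s_{a_t}^2\tilde c_t$. By Lemma 1 and (6),
$$\mathrm{Reg}\le2\rho+E\sum_{t\le\tau}\tilde c_t(\rho-s_{a_t}^2).\tag{7}$$

**Step 2: the gap of a chosen arm.** Give the descent and each block separate independent infinite sequences of impressions. This leaves the law of the run unchanged and defines every phase, whether or not it is reached.

Number the phases of a block by $k=0,1,\dots$, so that $n_g=2^k$ in phase $k$. Let $\epsilon_{g,k}$ be its bonus, and let $\sigma_{g,k}$ and $Z_{g,k}$ be the quantities of Lemma 3. We drop $g$ when it is fixed. We claim that
$$\sigma_k-\sigma_{k+1}\le2(2Z_k-\epsilon_k)^+.\tag{8}$$
This is clear if $i^\circ$ survives the phase. Otherwise let $j$ be an empirical maximizer, which does survive. Then
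$$\sigma_k-Z_k\le\hat s_{i^\circ}<\hat s_j-\epsilon_k\le\frac{\sigma_k+s_j}2+Z_k-\epsilon_k,$$
and (8) follows from $s_j\le\sigma_{k+1}$.

Suppose $g^*\le G'$. Block $g^*$ starts with $\sigma_0=\sqrt\rho$, and its index after phase $k$ is at least $\sigma_k-Z_k+\epsilon_k-\delta_{g^*}$. By (8), its index never falls below $\sqrt\rho-\Gamma$, where
$$\Gamma=\delta_{g^*}+2\sum_{k\ge0}(2Z_{g^*,k}-\epsilon_{g^*,k})^+.$$

Now suppose that phase $k+1$ of some block $g$ is started, with arm $h$. Its index is then the largest. Using the estimates from its phase $k$,
$$\sqrt\rho-\Gamma\le D_g\le\hat s_h+2\epsilon_{g,k}-\delta_g\le\frac{\sqrt\rho+s_h}2+\xi_{g,k},$$
where $\xi_{g,k}=(Z_{g,k}+2\epsilon_{g,k}-\delta_g)^+$. Therefore
$$\rho-s_h^2\le2\sqrt\rho(\sqrt\rho-s_h)\le4\sqrt\rho\,(\Gamma+\xi_{g,k}).\tag{9}$$

**Step 3: sums over phases.** Condition on the descent and fix a block. With $n=2^k$, Lemma 3 gives $E[Z_k^4]\le C\kappa^6n^{-2}$, and hence $E[Z_k]\le C\kappa^6n^{-1/2}$. We use $(x-y)^+\le\min\{x,x^4/y^3\}$ for $x\ge0$ and $y>0$. Summing over powers of two,
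$$\sum_kE(2Z_k-\epsilon_k)^+\le C\kappa^6\Big(\sum_{n\le16/\delta^2}\delta^{3/2}n^{1/4}+\sum_{n>16/\delta^2}n^{-1/2}\Big)\le C\kappa^6\delta.\tag{10}$$
When $n>16/\delta^2$, we have $\epsilon_k<\delta/8$ and so $\xi_k\le(Z_k-\delta/2)^+$. For smaller $n$, we use $\xi_k\le Z_k+2\epsilon_k$. Thus
$$\sum_k2^kE[\xi_k]\le C\kappa^6\Big(\sum_{n\le16/\delta^2}\big(n^{1/2}+\delta^{-1/2}n^{1/4}\big)+\sum_{n>16/\delta^2}\frac1{\delta^3n}\Big)\le\frac{C\kappa^6}\delta.\tag{11}$$

**Step 4: combining the bounds.** On $\{g^*>G'\}$, the sum in (7) is at most $6\rho B$.

Given $u_g$, creating block $g$ has expected padded cost $15w_{u_g}/q_{u_g}\le30$, by Wald's identity. Phase 0 of the block has the same expected padded cost. These rounds contribute at most $60\rho E[G']$ to (7).

On $\{g^*\le G'\}$, (9) bounds the contribution of the remaining rounds by
$$4\sqrt\rho\Big(6B\Gamma+\sum_{g\le G'}\sum_{k\ge0}\xi_{g,k}H_{g,k+1}\Big),$$
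where $H_{g,k+1}$ is the padded cost of the complete phase $k+1$ of block $g$. Given the descent and the earlier phases of that block, $\xi_{g,k}$ is fixed and $H_{g,k+1}$ has mean at most $2^{k+1}\kappa_g$. Now apply (10) and (11). □

**Theorem 1.** *On every instance, UCB-SP2 satisfies*
$$\mathrm{Reg}\le C\big(\sqrt{\Lambda\rho B}+\Lambda\rho\big).$$
*If $0<\lambda\le\lambda^*$, then UCB-SP1 satisfies the same bound with $\Lambda$ replaced by $\min\{\Lambda,1+\ln(2/\lambda)\}$, even if it is stopped after $\lceil4B/\lambda\rceil$ rounds.*

*Proof.* Here $G'=G$ and $\delta_g=\sqrt{G/B}$. By Cauchy–Schwarz,
$$E[B\kappa_{g^*}^6\delta_{g^*}]\le\sqrt{B\,E[\kappa_{g^*}^{12}]\,E[G]},\qquad E\sum_{g\le G}\frac{\kappa_g^7}{\delta_g}\le\sqrt{B\,E\sum_{g\le G}\kappa_g^{14}}.$$
By Lemma 2, both are at most $C\sqrt{B\Lambda_\lambda}$. Lemma 4 and (2) finish the proof. □

By Lemma 1, $\rho B$ is within 1 of $R^*$. The regret is therefore $O(\sqrt{\Lambda R^*})$ plus a term independent of $B$.

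### Lower Bound for Every Price Distribution

Fix a price distribution and $0<\rho_0\le1/(2b_K)$. For $\theta\in[1/2,3/2]^K$, let the reward at price $b_i$ be Bernoulli with mean $\rho_0\theta_ib_i\le3/4$. Let $S_i$ be the total amount that an algorithm pays for impressions of price $b_i$, so that $\sum_iS_i\le B$.

**Lemma 5.** *For every algorithm, $E_\theta[R_a]=\rho_0\sum_i\theta_iE_\theta[S_i]$. Suppose that $\theta$ and $\theta'$ differ only on a set $J$, and by at most $\eta$ in each coordinate. Then $S=\sum_{i\in J}S_i$ satisfies*
$$E_{\theta'}[S]\le E_\theta[S]+2\eta B\sqrt{\rho_0E_\theta[S]}.$$

*Proof.* Whether an impression is bought depends only on the past, the bid and the price. This gives the identity.

The two instances have the same price law, so their histories differ only through the rewards of purchased impressions. There are $S_i/b_i$ purchases at price $b_i$. The chain rule and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give
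$$\mathrm{KL}(P_\theta,P_{\theta'})\le\sum_{i\in J}\frac{E_\theta[S_i]}{b_i}\cdot8\rho_0b_i\eta^2=8\rho_0\eta^2E_\theta[S].$$
Since $0\le S\le B$, Pinsker's inequality gives the result. □

**Theorem 2.** *Fix any price distribution with $\Lambda\ge3$, any $0<\rho_0\le1/(2b_K)$, and any $B\ge\Lambda/\rho_0$. For every algorithm, even one that knows the price distribution, there is an instance with these prices and with $\rho_0\le\rho\le2\rho_0$ on which*
$$\mathrm{Reg}\ge\tfrac1{256}\sqrt{\Lambda\rho_0B}-1.$$

*Proof.* Let $i_0=0$ and $i_1=1$. Let $i_{k+1}$ be the first index whose expected cost is at least $4\mu_{i_k}^c$, and suppose this produces $i_1,\dots,i_d$.

The terms of (1) from $i_k$ up to, but excluding, the next selected index sum to at most $1+\ln4<2.4$. The same holds for the terms from $i_d$ onward. Hence $d\ge\Lambda/2.4$, and in particular $d\ge2$. The bands $J_k=(i_{k-1},i_k]$ are disjoint, and the prices in $J_k$ account for at least $3/4$ of $\mu_{i_k}^c$.

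Under $\theta\equiv1$, some band $J_k$ has expected spend $E_\theta[S]\le B/d$. Obtain $\theta'$ by adding $\eta=\frac1{32}\sqrt{\Lambda/(\rho_0B)}$ on this band. Lemma 5 gives
$$E_{\theta'}[S]\le\frac B2+\frac B{16}\sqrt{\Lambda/d}\le\frac{5B}8.$$
Under $\theta'$, the algorithm therefore earns at most $\rho_0B(1+5\eta/8)$, while arm $i_k$ has ratio at least $\rho_0(1+3\eta/4)$. By Lemma 1, the regret is at least $\rho_0B\eta/8-1$. □

### The Price of Not Knowing the Cost of the Best Bid

Suppose $\rho\le1$. Given $\lambda=\lambda^*$, UCB-SP1 has regret $O(\sqrt{B\ln(e/\lambda^*)})$, by Theorem 1 and the trivial bound $\mathrm{Reg}\le B$. This holds however many cheaper bids there are. The next theorem identifies exactly which guarantees of this kind survive when $\lambda^*$ is unknown. Its lower bound adapts the construction of Lattimore (2015) to arms that share observations.

**Theorem 3.** *Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.*

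1. *There are an algorithm and a constant $A$ such that $\mathrm{Reg}\le A\sqrt B\,f(\ln(e/\lambda^*))$ for all bid sets, all instances with $\rho\le1$, and all $B\ge1$.*
2. $\int_1^\infty dx/f(x)<\infty$.

*When the integral is finite, UCB-SP3 is such an algorithm. When it is infinite, statement 1 fails even for algorithms that know the price distribution.*

*Proof.* **Sufficiency.** The integral condition gives $\Phi=\sum_g1/\varphi_g<\infty$. Every created block has $\delta_g\le1$, so $G'\le\sum_g1/\delta_g=\Phi\sqrt B$. Also $g^*>G'$ implies $\delta_{g^*}>1$, so $P(g^*>G')\le E[\delta_{g^*}]$. Lemmas 2 and 4, with Cauchy–Schwarz, give
$$\mathrm{Reg}\le C\sqrt B\,(\Phi+\|\varphi_{g^*}\|_2).$$

Put $\ell=\ln(e/\lambda^*)$. For $g\le60\ell$, we have $\varphi_g\le f(\ell)$. For larger $g$, we have $\varphi_g^2\le g^4\le C2^{g/2}\le C2^{g-30\ell}$. Lemma 2 gives $E[2^{g^*}]\le e^{15\ell}\le2^{30\ell}$. Thus $E[\varphi_{g^*}^2]\le f(\ell)^2+C$, which proves statement 1.

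**Necessity.** Assume statement 1 with $A\ge1$, and put $f_k=Af(\ln(2e\,4^k))$ for $k\ge0$. By monotonicity, it suffices to show $\sum_k1/f_k<\infty$.

Call $k$ *regular* if $f_k\le2^{k-j}f_j$ for all $j\le k$. If $k$ is not regular and $j$ is the last regular index before it, then $f_k>2^{k-j}f_j$. The full sum is therefore at most twice the sum over regular indices. Let $\mathcal J$ be any finite set of regular indices containing 0. We bound $\sum_{k\in\mathcal J}1/f_k$ independently of $\mathcal J$.

Take one bid in $[1/2,1]$ for each $k\in\mathcal J$, decreasing in $k$, and label arms and prices by $k$. Choose the price probabilities so that arm $k$ has expected cost $4^{-k}/2$. They sum to at most 1, and the remaining mass goes to $\infty$. Price $k$ accounts for at least $3/4$ of the expected cost of arm $k$. Any price $k'\ge k$ accounts for a share of at most $4^{k-k'}$.

Set $\rho_0=1/2$ and $\eta_k=2f_k/\sqrt B$, with $B$ so large that $\eta_k\le1/14$ on $\mathcal J$. Consider first the instance $\theta_k=1-\eta_k$, and write $\alpha_k=E_\theta[S_k]/B$. By regularity, arm $k$ has ratio at least
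$$\frac12\Big(1-\sum_{k'\in\mathcal J,\,k'\ge k}4^{k-k'}\eta_{k'}\Big)\ge\frac12(1-2\eta_k).\tag{12}$$
Since $\theta$ is nondecreasing in the price, the highest bid is optimal and $\lambda^*=1/2$. Lemmas 1 and 5 and (12) give
$$f_0\sqrt B\ge\mathrm{Reg}\ge\sqrt B\Big(\sum_{k\in\mathcal J}f_k\alpha_k-2f_0\Big)-1,$$
so that
$$\sum_{k\in\mathcal J}f_k\alpha_k\le4f_0.\tag{13}$$

Now fix $k\in\mathcal J$, and obtain $\theta'$ by changing the single coordinate $\theta_k$ to $1+7\eta_k$. By (12), arm $k$ now has ratio at least $\frac12(1+4\eta_k)$. Every other arm has ratio at most $\frac12(1+7\eta_k/4)$. Hence $\lambda^*=4^{-k}/2$. With $\alpha_k'=E_{\theta'}[S_k]/B$,
$$f_k\sqrt B\ge\mathrm{Reg}\ge f_k\sqrt B\,(4-7\alpha_k')-1,$$
so $\alpha_k'\ge2/7$. On the other hand, Lemma 5 with $\eta=8\eta_k$ gives
$$\alpha_k'\le\alpha_k+32f_k\sqrt{\alpha_k/2}\le24f_k\sqrt{\alpha_k}.$$
Therefore $\alpha_k\ge(84f_k)^{-2}$. Substituting in (13) yields $\sum_{k\in\mathcal J}1/f_k\le4\cdot84^2f_0$. □

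In particular, $\sqrt B\ln(e/\lambda^*)$ is unattainable without prior knowledge, whereas $\sqrt B\ln^{1+\varepsilon}(e/\lambda^*)$ is attainable for every $\varepsilon>0$.

### Discussions

We now express the results through the parameter $\lambda$ of Ding et al. and apply them to campaigns with a deadline.

**Corollary 1.** *Let $K\ge4$, $0<\lambda\le1/128$, $0<\bar\rho\le1$ and $L=\min\{K,\ln(1/\lambda)\}$. Suppose $\bar\rho B\ge C_0L$ for a sufficiently large absolute constant $C_0$. Over instances with at most $K$ bids and $\rho\le\bar\rho$, the minimax regret is $\Theta(\sqrt{\bar\rho BL})$ in each of the following cases.*

1. *All expected costs are at least $\lambda$. Here the algorithm need not know $\lambda$.*
2. *The best bid satisfies $\lambda^*\ge\lambda$, and $\lambda$ is known.*
3. *The algorithm and the optimal policy must both stop after $T$ rounds, and $\lambda^*\ge\lambda=4B/T$.*

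*Proof.* The upper bounds follow from Theorem 1, using UCB-SP2 in case 1 and UCB-SP1 in the other cases.

For the lower bounds, take $d=\min\{K,\lfloor\log_4(2/\lambda)\rfloor\}\ge4$ bids in $[1/2,1]$, with $\mu_i^c=4^{i-d}/2\ge\lambda$. Then $\Lambda=1+\frac34(d-1)$ is at least 3 and of order $L$. Apply Theorem 2 with $\rho_0=\bar\rho/2$. In case 3, the argument for (6) shows that always pulling $i^*$ earns at least $\rho(B-2)$ by the deadline. The deadline thus lowers the benchmark by at most 2. □

Case 3 describes a small advertiser in a large market. On a fine grid of bids, the number of auctions enters the minimax regret exactly through the factor $\sqrt{\ln(T/B)}$.

## Conclusions and Future Work

We have shown that, in the worst case, a second-price auction with a budget is as hard as a bandit with $\Lambda$ arms, where $\Lambda$ is the expected number of record-low prices. An algorithm can attain this rate without knowing $\Lambda$. Adapting to the expected cost of the best bid has an unavoidable price, which an integral test describes exactly.

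Three questions remain. First, our algorithms use $B$ and are tuned for the worst case, with unoptimized constants. We have not shown that one algorithm can combine these rates with $O(\ln B)$ regret on each fixed instance. Second, our deadline result assumes that the best bid can spend the budget in time. Otherwise the optimal policy may mix bids. Third, in first-price auctions a win need not reveal the outcomes of lower bids, so the effective number of arms may be different.
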